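# Derandomizing the Mapper for Parallel Channels: Lower and Upper Bounds for Binary Linear Codes with Applications to Repeat-Accumulate Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gallager-type bounds of Sason and Goldenberg for parallel channels are averages over a random mapper, which chooses among exponentially many assignments of code bits to channels. This paper asks how far the number $t$ of assignments can be reduced when one mapping device, fixed before the code, must serve all binary linear codes of length $n$. The codes to be served are those which are reliable under the random mapper with an exponential margin in the Hamming weight. On Gaussian channels, such a margin costs an arbitrarily small increase in the signal-to-noise ratios.

For any finite set of memoryless binary-input output-symmetric channels, $t/(n\ln n)\to\infty$ is sufficient. This condition is also necessary when one channel is useless and another is not, as in random puncturing. The condition $t/n\to\infty$ is necessary whenever the capacities are not all equal, so in this case the mapper needs exactly $(1+o(1))\log_2 n$ random bits.

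For a prescribed class of $e^{O(n\ln n)}$ codes, such as repeat-accumulate codes with arbitrary interleavers, $t/\ln n\to\infty$ suffices for a vanishing bit error probability. With unequal capacities, it is necessary for some such classes. Finally, for channels ordered by degradation, an explicit device with polylogarithmically many random bits increases the conditional entropy of any code by at most $1/n$.

*Index Terms:* Derandomization, distance spectrum, linear codes, maximum-likelihood (ML) decoding, parallel channels, puncturing, random mapper, repeat-accumulate (RA) codes.

# 1 Introduction

We consider a binary linear code whose bits are distributed among several independent channels. This happens in multi-carrier transmission and in incremental redundancy schemes. It also happens in puncturing, where one of the channels carries no information. The ML decoding error probability depends on which bit is sent over which channel, and for a given assignment it is not determined by the distance spectrum.

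Liu, Spasojević and Soljanin [1] dealt with this by assigning every bit to a channel independently at random. Sason and Goldenberg [2] adopted this random mapper, generalized the second Duman–Salehi (DS2) bound to it, and optimized the tilting measures of that bound and of the 1961 Gallager bound. Their results hold for every linear code with one and the same mapper. The price is a number of random bits, shared with the receiver, which is linear in the block length $n$.

If the code is known in advance, a single assignment does about as well as the average, and the assignment can be optimized for the code (see, e.g., [3]). Our question concerns the feature of [1, 2] which is lost in this way. Suppose that the mapping device is fixed first and must work with whichever code is used later. How many different assignments must it be able to produce?

The closest earlier results concern the reduction of shared randomness. Ahlswede's elimination technique [4], like Newman's theorem [5], replaces a random object by a short list of samples. Langberg [6] and Smith [7] studied how much randomness is needed to cope with adversarial errors, and Putterman and Pyne [8] derandomized the puncturing of low-bias codes for list decoding. In our setting, elimination takes a union bound over the $2^{nk}$ generator matrices of $(n,k)$ codes. At positive rate it therefore needs $t\gg n^2$ assignments. We know of no better upper bound for this problem, and of no earlier lower bound.

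We show that the correct order is nearly linear in $n$, and that it cannot be reduced to a linear one. The table lists the results. They refer to devices which use the channels in the prescribed proportions, and to codes which are reliable under the random mapper with the margin defined in Section 2.2. The notation $t\gg f$ means $t/f\to\infty$.

| Codes to be served | Channels | Sufficient | Necessary |
|---|---|---|---|
| All linear codes | One useless, another not | $t\gg n\ln n$ | $t\gg n\ln n$ |
| All linear codes | Unequal capacities | $t\gg n\ln n$ | $t\gg n$ |
| All linear codes with linearly growing distance | One useless, another not | $t\gg n$ | $t\gg n$ |
| A class of $e^{O(n\ln n)}$ codes with linearly growing distance | Unequal capacities | $t\gg\ln n$ | $t\gg \ln n$ for some classes |

The second row leaves a factor of $\ln n$ open. This factor does not affect the leading term $\log_2 n$ of the number of random bits.

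Section 2 fixes the model. Section 3 derives the upper bound, and Section 4 constructs the codes which give the lower bounds. Section 5 treats the attainable regions of Gaussian channels, and Section 6 treats turbo-like codes. An explicit device is presented in Section 7, and Section 8 summarizes the results. Two lemmas are proved in the appendices.

# 2 Preliminaries

## 2.1 System Model

There are $J\ge2$ independent memoryless binary-input output-symmetric (MBIOS) channels. Channel $j$ has capacity $C_j$ and Bhattacharyya constant $\gamma_j$. Capacities and entropies are measured in bits. Fix $\alpha_1,\dots,\alpha_J>0$ with sum 1, and let
$$\overline C=\sum_j\alpha_jC_j,\qquad \overline\gamma=\sum_j\alpha_j\gamma_j,\qquad R_0=1-\log_2(1+\overline\gamma).$$
A channel of capacity zero is called *useless*.

An *assignment* is a vector $a\in\{1,\dots,J\}^n$; bit $i$ is sent over channel $a_i$. A *mapping device* is a probability distribution $\mu$ on assignments. Its *size* is the number of assignments of positive probability, so a device driven by $b$ fair bits has size at most $2^b$. Its *load* on channel $j$ is the expected fraction of the positions which it sends over that channel. The *random mapper* is the device for which the $a_i$ are independent with distribution $(\alpha_j)$.

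The transmitted codeword is uniform on the code $\mathcal C$ and independent of the assignment, and the receiver knows the assignment. We write $P_{\rm e}(\mathcal C;\mu)$ for the ML block error probability, with ties broken uniformly. We write $\overline P_{\rm e}(\mathcal C)$ for its value under the random mapper, and $|x|$ for the Hamming weight of $x$.

## 2.2 Reliability with a Margin

For a linear code we may assume that the all-zero word is sent. A non-zero codeword is a *competitor* if its likelihood is at least that of the all-zero word. An error can occur only if there is a competitor.

Let $\overline P(h)$ be the probability, under the random mapper, that some codeword of weight $h$ is a competitor. The bounds in [2] estimate $\overline P(h)$ for each $h$ and sum the estimates [2, Eqs. (34), (35), (71)]. We use the weighted sum
$$B_\kappa(\mathcal C)=\sum_{h=1}^n e^{\kappa h}\,\overline P(h),\qquad \kappa>0. \tag{1}$$
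It is unchanged by permuting the coordinates, and it cannot increase when we pass to a subcode. If $\{A_h\}$ is the distance spectrum, the Bhattacharyya bound gives $\overline P(h)\le A_h\overline\gamma^{\,h}$.

A sequence of linear codes $\{\mathcal C_n\}$, where $\mathcal C_n$ has length $n$, is *reliable with a margin* if $B_\kappa(\mathcal C_n)\to0$ for some fixed $\kappa>0$. For example, this holds if the minimum distance tends to infinity and the DS2 exponent at every normalized weight $\delta$ present in the code is at least $2\kappa\delta$. Section 5 shows that, on Gaussian channels, an arbitrarily small increase of the signal-to-noise ratios (SNRs) turns reliability into reliability with a margin.

A sequence of devices $\{\mu_n\}$ is *universal* for the given channels if its loads tend to $(\alpha_j)$ and $P_{\rm e}(\mathcal C_n;\mu_n)\to0$ for every sequence of linear codes which is reliable with a margin.

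## 2.3 Sampled Devices

A *sampled device* is the uniform distribution on a list $a^1,\dots,a^t$ of independent outputs of the random mapper. The list is drawn once and is then kept fixed. For any bounded function $F$ of an assignment, Markov's inequality gives
$$\Pr\Big\{\sum_{s=1}^tF(a^s)>t\ln \mathbb E\,e^{F(a)}+u\Big\}\le e^{-u}, \tag{2}$$
where the expectation refers to the random mapper. By Hoeffding's inequality, with probability $1-o(1)$ all loads of a sampled device are within $n^{-1/3}$ of the $\alpha_j$.

# 3 An Upper Bound for Devices with Few Assignments

A competitor of small weight is determined by the low-weight part of the code, which has a short description. A competitor of large weight may depend on the whole code, but it is exponentially unlikely. We balance these two effects at every weight. Weighting a union bound by description length is the idea of Occam's razor in learning theory [9].

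## 3.1 Derivation of the Bound

Give a non-zero word $g$ the cost $|g|\ln(9n/|g|)$. Give a finite sequence $G$ of non-zero words the sum $\mathrm{cost}(G)$ of their costs. Since $\binom nw\le(en/w)^w$ and $\sum_{w\ge1}(e/9)^w<\frac12$,
$$\sum_Ge^{-\mathrm{cost}(G)}\le\sum_{r\ge0}2^{-r}=2. \tag{3}$$

For a linear code $V$ and an assignment $a$, let $\psi_v(V;a)$ be the probability that $V$ has a competitor and that its lightest competitor has weight $v$. For a sequence $G$, a weight $w\in\{1,\dots,n\}$ and $\kappa\in\{1,\frac12,\dots,\frac1n\}$, define
$$F_{G,w,\kappa}(a)=\kappa\sum_{v\le w}v\,\psi_v(\operatorname{span}G;a).$$
Fix $\varepsilon\in(0,1)$ and put $u_0=\ln(2n^2/\varepsilon)$. By (2), (3) and the union bound, with probability at least $1-\varepsilon$ the sampled device satisfies
$$\sum_{s=1}^tF_{G,w,\kappa}(a^s)\le t\ln\mathbb E\,e^{F_{G,w,\kappa}(a)}+\mathrm{cost}(G)+u_0\quad\text{for all }G,w,\kappa. \tag{4}$$
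Assume from now on that (4) holds.

Let $\mathcal C$ be any $(n,k)$ linear code with $k\ge1$ and minimum distance $d$. Choose a basis greedily: $g_i$ is a lightest codeword outside the span of $g_1,\dots,g_{i-1}$. The weights $w_i=|g_i|$ are non-decreasing and at least $d$.

Let $G_w$ consist of the basis words of weight at most $w$. Its span contains every codeword of weight at most $w$, since otherwise the next basis word would also have weight at most $w$. Consequently,
$$\psi_v(\operatorname{span}G_w;a)=\psi_v(\mathcal C;a)\qquad\text{for } v\le w.$$
The numbers $\psi_v(\mathcal C;a)$ have sum at most 1, so convexity of the exponential function gives
$$e^{F_{G_w,w,\kappa}(a)}\le1+\sum_{v\le w}(e^{\kappa v}-1)\,\psi_v(\mathcal C;a).$$
The mean of $\psi_v(\mathcal C;a)$ under the random mapper is at most $\overline P(v)$. Write $b_v=\sum_s\psi_v(\mathcal C;a^s)$. Using $\ln(1+y)\le y$ in (4), we get, for $d\le w\le n$,
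$$\kappa\sum_{v=d}^{w}v\,b_v\le t\sum_{v=d}^w(e^{\kappa v}-1)\overline P(v)+\sum_{i:\,w_i\le w}w_i\ln\frac{9n}{w_i}+u_0. \tag{5}$$

Multiply (5) by $\frac1{w(w+1)}$ for $w<n$ and by $\frac1n$ for $w=n$, and add the resulting inequalities. For every $v\ge d$, the multipliers with $w\ge v$ sum to $1/v$. Hence
$$\kappa\sum_vb_v\le t\sum_v\frac{e^{\kappa v}-1}{v}\,\overline P(v)+\sum_{i=1}^k\ln\frac{9n}{w_i}+\frac{u_0}{d}.$$
Finally, $P_{\rm e}(\mathcal C;\mu)\le\frac1t\sum_vb_v$ and $e^{\kappa v}-1\le\kappa v\,e^{\kappa v}$.

## 3.2 The Result of Section 3

We have proved the following.

**Theorem 1 (Upper bound for sampled devices).** Fix $J$ MBIOS channels, the probabilities $(\alpha_j)$, integers $n,t\ge1$ and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, a device $\mu$ formed from $t$ samples has the following property. For every $(n,k)$ binary linear code $\mathcal C$ with $k\ge1$ and minimum distance $d$, and for every $\kappa\in\{1,\frac12,\dots,\frac1n\}$,
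$$P_{\rm e}(\mathcal C;\mu)\le B_\kappa(\mathcal C)+\frac1{\kappa t}\left(k\ln\frac{9n}d+\frac1d\ln\frac{2n^2}{\varepsilon}\right). \tag{6}$$

*Discussion.* The DS2 bound or the 1961 Gallager bound of [2] may be substituted for $\overline P(h)$ in the first term. The second term is an error floor caused by the shortness of the list. The next section shows that such a floor is unavoidable.

# 4 Lower Bounds for Arbitrary Devices

In this section $\mu$ is any device of size at most $t$. It need not be sampled or uniform. We assume only that its load on channel $J$ is at least $2\beta$, where $\beta\in(0,\frac12]$ is fixed. Throughout, $n$ is sufficiently large in terms of the fixed parameters.

## 4.1 Positions Shared by Many Assignments

Call an assignment *loaded* if it sends at least $\beta n$ positions over channel $J$. The load of $\mu$ on this channel is at most $\beta+\mu(\text{loaded})$, so the loaded assignments have probability at least $\beta$. It follows that the $r$ most probable loaded assignments (or all of them, if there are fewer) have total probability at least
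$$\beta\min\{1,r/t\}. \tag{7}$$

We say that an assignment *covers* a set $T$ if it sends every position of $T$ over channel $J$. The next lemma is a weighted form of the counting argument of Kővári, Sós and Turán [10].

**Lemma 1.** Let $\mathcal M$ be a set of at most $M$ loaded assignments, and let $U$ be a set of at least $(1-\beta/2)n$ positions. There is a set $T\subseteq U$ with $|T|\ge\beta n2^{-M}/4$ such that the members of $\mathcal M$ which cover $T$ have probability at least $\frac\beta4\mu(\mathcal M)$.

*Proof.* We may assume that $\mu(\mathcal M)>0$. For $i\in U$ let $\mathcal M(i)=\{a\in\mathcal M:a_i=J\}$. Every loaded assignment sends at least $\beta n/2$ positions of $U$ over channel $J$. Therefore
$$\sum_{i\in U}\frac{\mu(\mathcal M(i))}{\mu(\mathcal M)}\ge\frac{\beta n}2.$$
The terms are at most 1, and those smaller than $\beta/4$ contribute at most $\beta n/4$. So at least $\beta n/4$ terms are at least $\beta/4$. The set $\mathcal M(i)$ takes at most $2^M$ values. Let $T$ be a largest group of these positions on which it is constant. ∎

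## 4.2 Interleaved Short Codes

Assume that $C_J<R<\overline C$. We construct a direct sum of short codes which is reliable under the random mapper. We then interleave it so that the device often sends a whole short codeword over channel $J$.

*The code.* The random mapper turns the $J$ channels into one MBIOS channel with output $(j,y)$ and capacity $\overline C$. Let $E_0$ be its Gallager function, in nats. Fix $R'\in(R,\overline C)$. By [11, Section 5.6], there is $\rho\in(0,1]$ such that
$$E:=E_0(\rho)-\rho R'\ln2>0.$$
Let $L$ be an integer with $\frac2E\ln n\le L\le\sqrt n$, and let $m=\lfloor R'L\rfloor$. For an $(L,m)$ linear code, let $S$ be the sum over its non-zero words of the likelihood ratio against the all-zero word, raised to the power $1/(1+\rho)$.

A uniformly random $(L,m)$ linear code contains a given non-zero word with probability at most $2^{m-L}$. By Jensen's inequality and the symmetry of the channel, the average of $\mathbb E S^\rho$ over these codes is at most $2^{\rho m}e^{-LE_0(\rho)}\le e^{-LE}$. Fix a code $\mathcal C_0$ with $\mathbb ES^\rho\le e^{-LE}$.

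Let $\mathcal C$ be the direct sum of $N=\lfloor n/L\rfloor$ copies of $\mathcal C_0$, padded with zeros to length $n$. Both $\mathcal C_0$ and $\mathcal C$ have rate at least $R$.

*Performance under the random mapper.* A competitor of weight $h$ is non-zero on a set of $i\ge\lceil h/L\rceil$ blocks. The product of the sums $S$ of these blocks is then at least 1. The blocks are independent, so for a given set of $i$ blocks this has probability at most $e^{-iLE}$. Since $Ne^{-LE}\le e^{-LE/2}\le\frac12$,
$$\overline P(h)\le\sum_{i\ge\lceil h/L\rceil}N^ie^{-iLE}\le2e^{-\lceil h/L\rceil LE/2}.$$
With $\kappa=E/4$, we obtain
$$B_\kappa(\mathcal C)\le\sum_{i\ge1}2Le^{-iLE/4}\le e^{-LE/8}. \tag{8}$$

*The interleaver.* Let $M=\lfloor\frac13\log_2n\rfloor$ and $N'=\lfloor\beta n/(2L)\rfloor$. Suppose that we are given sets $\mathcal M_1,\dots,\mathcal M_{N'}$, each consisting of at most $M$ loaded assignments.

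For $b=1,\dots,N'$, apply Lemma 1 to $\mathcal M_b$ and to the positions not yet occupied. At most $\beta n/2$ positions are occupied, so the lemma applies. It gives a set of at least $\beta n^{2/3}/4\ge L$ positions, and we place block $b$ inside this set. The remaining coordinates are placed arbitrarily. The members of $\mathcal M_b$ which cover block $b$ then have probability at least $\frac\beta4\mu(\mathcal M_b)$.

The conditional entropy of a covered block is at least $m-LC_J\ge L(R-C_J)$. By Fano's inequality, its error probability is at least
$$1-\frac{LC_J+1}{m}\ge\frac{R-C_J}{2R}.$$

We use two choices of the sets $\mathcal M_b$. First, let them partition the $N'M$ most probable loaded assignments. By (7), the permuted code $\pi\mathcal C$ satisfies
$$P_{\rm e}(\pi\mathcal C;\mu)\ge\frac{R-C_J}{2R}\cdot\frac{\beta^2}4\min\Big\{1,\frac{N'M}t\Big\}. \tag{9}$$

Second, let every $\mathcal M_b$ be the set of the $M$ most probable loaded assignments. The expected number of covered blocks is then at least $N'\frac{\beta^2}4\min\{1,M/t\}$. Given the assignment, the conditional entropies of the blocks add. So the transmitted word $X$ and the output $Y$ satisfy
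$$H(X\mid Y,a)\ge L(R-C_J)\,N'\,\frac{\beta^2}4\min\Big\{1,\frac Mt\Big\}. \tag{10}$$

## 4.3 Planted Codewords

Assume now that channel $J$ is useless and that $0<R<R_0$. A single covered codeword then causes an error, so each set $\mathcal M_b$ should use up one dimension of the code rather than a whole block. The supports of the planted words must overlap, and the difficulty is to keep the distance spectrum of their span under control.

Choose $\kappa>0$ so small that $z=\overline\gamma e^\kappa$ and $\theta=(1+z)/2$ satisfy $\theta<2^{-R}$. Then $0<z<1$. Put
$$s=\tfrac12\ln\frac1\theta,\qquad s_0=\min\Big\{s,\ \ln\frac1{2^R\theta}\Big\}>0.$$
For a linear code $V$ and a set $S$ of positions, define
$$Z_V(S)=\sum_{x\in V}z^{|\operatorname{supp}x\setminus S|},\qquad Z_V=Z_V(\emptyset).$$
The Bhattacharyya bound gives $B_\kappa(V)\le Z_V-1$.

**Lemma 2.** If $S$ and $D$ are disjoint, then $Z_V(S)\,Z_V(D)\le Z_V\,Z_V(S\cup D)$.

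*Proof.* See Appendix A. ∎

The next lemma says that a word can be planted safely anywhere outside a small set. Setting aside a dense part of a code is also a step in code sparsification [12].

**Lemma 3.** Suppose that $\ln|V|\le\beta sn/2$. There is a set $U$ of at least $(1-\beta/2)n$ positions with the following property. For every non-empty $T\subseteq U$, some word $g\notin V$ supported in $T$ satisfies
$$Z_{V+\langle g\rangle}\le(1+e^{-s|T|})\,Z_V.$$

*Proof.* Let $D$ maximize $\ln Z_V(D)-s|D|$, and let $U$ be its complement. We have $Z_V\ge1$ and $Z_V(D)\le|V|$. Comparison with the empty set therefore gives $s|D|\le\ln|V|$, so $|D|\le\beta n/2$.

Let $T\subseteq U$. The choice of $D$ gives $Z_V(T\cup D)\le e^{s|T|}Z_V(D)$. By Lemma 2, $Z_V(T)\le e^{s|T|}Z_V$. If $g$ is uniform among the words supported in $T$, then
$$\mathbb E\sum_{x\in V}z^{|x+g|}=\theta^{|T|}Z_V(T)\le e^{-s|T|}Z_V.$$
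Choose $g$ for which the sum does not exceed its mean. This word is outside $V$, because the sum equals $Z_V$ for $g\in V$. Finally, $Z_{V+\langle g\rangle}$ is $Z_V$ plus this sum. ∎

Let $k$ and $L$ be integers with $1\le k\le Rn$ and $\frac4{s_0}\ln n\le L\le(\beta/8)^2n$. Put
$$N=\min\Big\{k,\Big\lfloor\frac{\beta sn}{2\ln2}\Big\rfloor\Big\},\qquad M=\Big\lfloor\log_2\frac{\beta n}{4L}\Big\rfloor.$$
The upper limit on $L$ gives $M\ge\frac12\log_2(n/L)$. Partition the $NM$ most probable loaded assignments into sets $\mathcal M_1,\dots,\mathcal M_N$ of at most $M$ members each.

Start with $V=\{0\}$. At step $b=1,\dots,N$, do the following.

1. Obtain $U$ from Lemma 3 for the current code $V$.
2. Apply Lemma 1 to $\mathcal M_b$ and $U$. This gives $T\subseteq U$ with $|T|\ge L$.
3. Add to $V$ the word $g_b$ supported in $T$ which Lemma 3 provides.

Each step raises the dimension by one and multiplies $Z_V$ by at most $1+e^{-s_0L}$.

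Next add $k-N$ further words, one at a time. For $g$ uniform on $\mathbb F_2^n$, the mean of $\sum_{x\in V}z^{|x+g|}$ is $|V|\theta^n\le e^{-s_0n}$. As in Lemma 3, some $g\notin V$ multiplies $Z_V$ by at most $1+e^{-s_0L}$.

The resulting $(n,k)$ code $\mathcal C$ satisfies
$$B_\kappa(\mathcal C)\le Z_{\mathcal C}-1\le(1+e^{-s_0L})^n-1\le2ne^{-s_0L}\le e^{-s_0L/2}. \tag{11}$$
Its minimum distance $d$ satisfies $z^d\le Z_{\mathcal C}-1$, so
$$d\ge \frac{s_0L}{2\ln(1/z)}.$$

If an assignment covers the support of $g_b$, then every codeword $x$ has the same output distribution as $x+g_b$. The error probability for this assignment is at least $\frac12$. The sets $\mathcal M_b$ are disjoint, so Lemma 1 and (7) give
$$P_{\rm e}(\mathcal C;\mu)\ge\frac{\beta^2}8\min\Big\{1,\frac{NM}t\Big\}. \tag{12}$$
Here $N$ is at least a constant multiple of $k$.

## 4.4 The Results of Section 4

In the next two theorems, the positive constants $\kappa,c,\Lambda$ depend only on the channels, on $(\alpha_j)$, on $R$ and on $\beta$. The length $n$ is sufficiently large. Inequalities (8)–(10) prove the first theorem, and (11)–(12) prove the second.

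**Theorem 2 (Lower bound for channels of unequal capacities).** Let $C_J<R<\overline C$. For every integer $L$ with $\Lambda\ln n\le L\le\sqrt n$, there is a binary linear code $\mathcal C$ of length $n$ and rate at least $R$ with $B_\kappa(\mathcal C)\le e^{-cL}$, which has the following properties. For every device $\mu$ of size at most $t$ and load at least $2\beta$ on channel $J$:

(a) some permutation $\pi$ of the coordinates gives
$$P_{\rm e}(\pi\mathcal C;\mu)\ge c\min\Big\{1,\frac{n\ln n}{Lt}\Big\};$$

(b) some permutation of the coordinates gives
$$H(X\mid Y,a)\ge cn\min\Big\{1,\frac{\ln n}t\Big\}.$$

**Theorem 3 (Lower bound with puncturing).** Let channel $J$ be useless, and let $0<R<R_0$. Let $k$ and $L$ be integers with $1\le k\le Rn$ and $\Lambda\ln n\le L\le cn$. For every device $\mu$ of size at most $t$ and load at least $2\beta$ on channel $J$, there is an $(n,k)$ binary linear code $\mathcal C$ of minimum distance at least $cL$ such that
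$$B_\kappa(\mathcal C)\le\sum_{h\ge1}A_h(\overline\gamma e^\kappa)^h\le e^{-cL}
\qquad\text{and}\qquad
P_{\rm e}(\mathcal C;\mu)\ge c\min\Big\{1,\frac{k\ln(n/L)}t\Big\}.$$

Thus, with puncturing, the error floor in (6) has the correct order in $n$, $k$, $d$ and $t$. This holds for rates below the cutoff rate and for minimum distances from logarithmic to linear. The codes of Theorem 3 are certified even by the union-Bhattacharyya bound, so the obstruction does not come from the finer bounds in [2].

**Corollary 1 (Size of a universal device).** Let $\{t_n\}$ be positive integers.

1. If $t_n/(n\ln n)\to\infty$, there is a universal sequence of devices of sizes at most $t_n$.
2. If the capacities are not all equal, such a sequence can exist only if $t_n/n\to\infty$.
3. If one channel is useless and another is not, such a sequence exists if and only if $t_n/(n\ln n)\to\infty$.

In particular, when the capacities are not all equal, $(1+o(1))\log_2n$ random bits are necessary and sufficient.

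*Proof.* For part 1, use Theorem 1 with $\varepsilon=1/2$ and choose a list whose loads are close to $(\alpha_j)$. A fixed margin $\kappa$ may be replaced by $1/\lceil1/\kappa\rceil$, and the second term of (6) is then $O(n\ln n/t_n)$.

For the converse statements, let $J$ be a channel of least capacity. Take $\beta=\alpha_J/4$ and $L=\lceil\Lambda\ln n\rceil$. Theorem 2(a) gives codes which are reliable with a margin, but whose error probability under the device is bounded away from zero along any subsequence with $t_n=O(n)$. Theorem 3 with $k=\lfloor Rn\rfloor$ does the same along any subsequence with $t_n=O(n\ln n)$. ∎

The third row of the table in Section 1 follows in the same way from Theorem 1 and from Theorem 3 with $L=\lfloor cn\rfloor$.

# 5 Attainable Regions for Parallel Gaussian Channels

Let channel $j$ be a binary-input additive white Gaussian noise channel with $\nu_j=(E_{\rm s}/N_0)_j$. As in [2], a point $\nu=(\nu_1,\dots,\nu_J)$ is *attainable* for a sequence of codes if the ML block error probability tends to zero. The *attainable region* is the closure of the set of attainable points. For these regions the margin assumption can be removed.

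**Lemma 4.** Let all $\nu_j$ be positive, and let $\tau>1$. If $\nu$ is attainable for a sequence of linear codes under the random mapper, then this sequence is reliable with a margin at $\tau^2\nu$.

*Proof.* See Appendix B. ∎

**Theorem 4 (Preservation of attainable regions).** Fix $J\ge2$ and $(\alpha_j)$.

(a) If $t_n/(n\ln n)\to\infty$, there are devices of sizes at most $t_n$, with loads tending to $(\alpha_j)$, which have the following property. For every sequence of binary linear codes, the attainable region under these devices contains the attainable region under the random mapper.

(b) If $t_n/n$ does not tend to infinity, no devices of sizes at most $t_n$ with these limiting loads have this property.

*Proof.* (a) Enumerate the SNR vectors with positive rational entries. At length $n$, apply Theorem 1 with $\varepsilon=1/(2n)$ to each of the first $n$ vectors. For large $n$, one list satisfies all these bounds and has loads close to $(\alpha_j)$. The resulting devices are universal for every positive rational SNR vector.

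Let $\nu$ be attainable under the random mapper. By degradation, so is every rational vector $\nu'$ with $\nu'_j>\nu_j$ for all $j$. By Lemma 4, $\tau^2\nu'$ is attainable under the devices for every rational $\tau>1$. These points come arbitrarily close to $\nu$.

(b) Choose $\nu$ and $R$ with $C_J<R<\overline C$. Take the interleaved codes of Theorem 2(a), with $\beta=\alpha_J/4$ and $L=\lceil\Lambda\ln n\rceil$. The point $\nu$ is attainable for these codes under the random mapper.

Once the code and the interleaver are fixed, the proof of (9) uses only the inequality $C_J<R$. Along a subsequence with $t_n=O(n)$, the error probability under the devices is therefore bounded away from zero at every SNR vector which satisfies this inequality. These vectors form a neighborhood of $\nu$. ∎

Part (a) applies to the true attainable region. It therefore preserves every valid inner bound on that region, however the bound was obtained.

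# 6 Repeat-Accumulate Codes and Other Small Classes

The RA and accumulate-repeat-accumulate codes in [2], with fixed repetition and puncturing parameters, are determined by an interleaver of length $O(n)$ and the number of precoded bits. There are only $e^{O(n\ln n)}$ such codes, even if arbitrary permutations of the code bits are allowed. Far fewer assignments suffice for a class of this size.

Let $P_{\rm b}(\mathcal C;\mu)$ be the expected fraction of wrong code bits in the output of the ML decoder.

**Theorem 5 (Prescribed classes of codes).**

(a) Let $\mathcal F$ be a set of non-trivial binary linear codes of length $n$, fixed before the device is sampled. With probability at least $1-\varepsilon$, a device $\mu$ formed from $t$ samples satisfies
$$\max\big\{nP_{\rm b}(\mathcal C;\mu),\ d\,P_{\rm e}(\mathcal C;\mu)\big\}\le\frac1\kappa\left(\ln\big(1+B_\kappa(\mathcal C)\big)+\frac{\ln(n|\mathcal F|/\varepsilon)}t\right)$$
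for all $\mathcal C\in\mathcal F$ and $\kappa\in\{1,\frac12,\dots,\frac1n\}$. Here $d$ is the minimum distance of $\mathcal C$.

(b) Let $C_J<R<\overline C$, and fix $K\ge1$ and $\beta\in(0,\frac12]$. There are $\delta>0$ and, for all large $n$, binary linear codes $\mathcal C_n$ of rate at least $R$ and minimum distance at least $\delta n$, which are reliable with a margin and have the following property. For every device $\mu$ of size at most $K\ln n$ and load at least $2\beta$ on channel $J$, some permutation $\pi$ gives
$$P_{\rm e}(\pi\mathcal C_n;\mu)\ge\delta\qquad\text{and}\qquad P_{\rm b}(\pi\mathcal C_n;\mu)\ge\delta.$$

*Proof.* (a) Let $\omega$ be the weight of the heaviest competitor, and let $\omega=0$ if there is none. Both quantities on the left are at most the mean of $\omega$ under $\mu$. Put $F(a)=\kappa\,\mathbb E[\omega\mid a]$. Under the random mapper, Jensen's inequality gives
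$$\mathbb Ee^{F(a)}\le\mathbb Ee^{\kappa\omega}\le1+B_\kappa(\mathcal C).$$
Apply (2) with $u=\ln(n|\mathcal F|/\varepsilon)$, and take a union bound over $\mathcal C$ and $\kappa$.

(b) Choose $R_1\in(R,\overline C)$, and take the code of Theorem 2 for the rate $R_1$ and $L=\lfloor\sqrt n\rfloor$. By part (b) of that theorem, for every device under consideration some permutation of this code has conditional entropy at least $c_1n$, where $c_1=c/K$.

Let $\eta=\frac12\min\{c_1,R_1-R\}$, and let $h_2$ denote the binary entropy function. Choose $\delta_1\in(0,\frac12)$ with $h_2(\delta_1)<\eta$. A non-zero word satisfies $\lceil\eta n\rceil$ random parity checks with probability at most $2^{-\eta n}$. Hence some choice of these checks excludes all non-zero words of weight at most $\delta_1n$. Let $\mathcal C_n$ be the subcode defined by these checks. It has rate at least $R$, it is reliable with a margin, and it does not depend on the device.

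By channel symmetry, the conditional entropy of the subcode equals that of the original code when the coset of the transmitted word is revealed. It is therefore at least $c_1n-\lceil\eta n\rceil\ge c_1n/3$. By Fano's inequality, it is at most $1+nP_{\rm e}$ and at most $nh_2(P_{\rm b})$. The claim follows for a sufficiently small $\delta\le\delta_1$. ∎

*Discussion.* If $|\mathcal F|=e^{O(n\ln n)}$ and $t/\ln n\to\infty$, part (a) gives $P_{\rm b}\to0$ for all sequences from the class which are reliable with a margin. If the minimum distance grows linearly, it also gives $P_{\rm e}\to0$. Part (b) shows that $O(\ln n)$ assignments are not enough, even for the $n!$ permutations of one code.

The lower bound also applies directly to RA codes, since the interleaver of Section 4.2 does not depend on the short code. Consider a frame of RA codewords, each of length at most $\sqrt n$ and of a fixed rate above $C_J$. Under the random mapper, the frame has the bit error probability of a single codeword, whatever the channel interleaver. Under any device of size $O(\ln n)$ with load at least $2\beta$ on channel $J$, inequality (10) gives a channel interleaver for which the bit error probability stays bounded away from zero.

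# 7 An Explicit Device for Ordered Channels

The lists used so far are obtained by sampling, and Theorem 1 relies on linearity. We now give an explicit device which applies to all codes, at the cost of more random bits. Assume that channel $j+1$ is a degraded version of channel $j$ for every $j<J$. Gaussian channels can always be ordered in this way.

The construction uses the polynomial designs of Nisan and Wigderson [13]. Gaussian vectors with small covariances were used for pseudorandom generators in [14].

## 7.1 Construction and Analysis

Let $q$ be the least prime not smaller than $\ln^2n$. Put
$$r=\Big\lceil\frac{\ln n}{\ln q}\Big\rceil,\qquad \lambda=\frac rq,\qquad \xi=2\sqrt{\lambda\ln n}.$$
Both $\lambda$ and $\xi$ tend to zero. Give position $i$ its own polynomial $p_i$ over $\mathbb F_q$ of degree less than $r$. For independent standard normal variables $g_{u,v}$, indexed by $(u,v)\in\mathbb F_q^2$, let
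$$G_i=\frac1{\sqrt q}\sum_{u\in\mathbb F_q}g_{u,p_i(u)}.$$
The $G_i$ are standard normal. Two distinct polynomials agree in fewer than $r$ points, so the covariances are at most $\lambda$.

Let $\Phi$ be the standard normal distribution function, and let $b=\lceil4\log_2q\rceil$. Round each variable down to
$$\hat g_{u,v}=\Phi^{-1}\big(2^{-b}\lfloor2^b\Phi(g_{u,v})\rfloor\big),$$
where the value $-\infty$ is allowed. Each rounded variable is a function of $b$ fair bits. Define $\hat G_i\le G_i$ from the rounded variables.

Let $Q$ be a non-decreasing function with values in $\{1,\dots,J\}$ which maps the standard normal distribution to $(\alpha_j)$. The device outputs
$$a_i=Q\left(\frac{\hat G_i-\xi}{\sqrt{1-\lambda}}\right). \tag{13}$$
It uses $q^2b=O(\ln^4n\,\ln\ln n)$ fair bits.

*The loads.* Fix $i$. With probability at least $1-3/q$, all $q$ variables in $G_i$ satisfy $2q^{-2}\le\Phi(g_{u,v})\le1-q^{-2}$. The derivative of $\Phi^{-1}$ is $O(q^2)$ on $[q^{-2},1-q^{-2}]$, so in this event $G_i-\hat G_i=O(q^{-3/2})$. The loads therefore tend to $(\alpha_j)$.

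*The conditional entropy.* Let $X$ be uniform on any binary code, and let $f(a)=H(X\mid Y)$ under the fixed assignment $a$. This function is non-decreasing in every $a_i$.

We claim that $f$ is supermodular. Let $Y'$ be the output of channel $j$ at position $i$, let $Y''$ be its degraded version for channel $j+1$, and let $W$ denote the outputs at the other positions. Raising $a_i$ from $j$ to $j+1$ increases $f$ by
$$I(X;Y'\mid Y'',W)=I(X_i;Y'\mid Y'')-I(W;Y'\mid Y'').$$
Raising another coordinate of $a$ degrades $W$, which can only increase this expression. Thus $f$ has increasing differences in every pair of coordinates, and the claim follows.

We use the following form of Slepian's inequality [15]. Let two Gaussian vectors have the same one-dimensional marginals, and let every covariance of the first be at most the corresponding covariance of the second. Then every bounded measurable supermodular function has at least as large a mean under the second vector as under the first.

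By monotonicity, replacing $\hat G_i$ by $G_i$ in (13) can only increase $f$. The result is a supermodular function of $(G_i)$. Its mean can therefore only increase when $G_i$ is replaced by $\sqrt\lambda\,Z_0+\sqrt{1-\lambda}\,Z_i$, where $Z_0,\dots,Z_n$ are independent standard normal variables.

If $\sqrt\lambda\,Z_0\le\xi$, the resulting assignment is coordinatewise at most $(Q(Z_i))_{i=1}^n$, which is the random mapper. The opposite event has probability at most $e^{-\xi^2/(2\lambda)}=n^{-2}$, and $f\le n$ always holds.

## 7.2 The Result of Section 7

**Theorem 6 (Explicit device).** Let the $J$ channels be ordered by degradation. The device (13) uses $O(\ln^4n\,\ln\ln n)$ fair bits, and its loads tend to $(\alpha_j)$. For all large $n$ and every binary code of length $n$, linear or not,
$$H(X\mid Y,a)\le\overline H+\frac1n,$$
where $\overline H$ is the conditional entropy under the random mapper.

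The ML error probability is at most half the conditional entropy [16], and Fano's inequality gives $\overline H\le h_2(\overline P_{\rm e})+n\overline P_{\rm e}$. Hence every sequence of codes with $\overline P_{\rm e}=o(1/n)$ remains reliable under this device.

# 8 Summary

The random mapper in the bounds of [2] can be replaced by a list of slightly more than $n\ln n$ assignments. One such list serves all linear codes which are reliable with a margin, and on Gaussian channels it preserves the attainable region of every sequence of linear codes. The improvement cannot go much further. A list of $O(n)$ assignments fails for some code whenever the capacities are unequal, and a list of $O(n\ln n)$ assignments fails when puncturing is present. For prescribed classes of $e^{O(n\ln n)}$ codes, the corresponding order for the bit error probability is $\ln n$.

All the lower bounds refer to a code, or an interleaver, chosen after the device. Two questions are not settled here. When all capacities are positive, we have not determined where the critical size lies between $n$ and $n\ln n$. We also do not know an explicit universal device with $O(\ln n)$ random bits.

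# Appendix A: Proof of Lemma 2

Let $\mathcal E$ be a random set which contains each position independently with probability $z$. Let $V_A$ be the subcode of $V$ supported in $A$. Since $z^{|\operatorname{supp}x\setminus S|}=\Pr\{\operatorname{supp}x\subseteq S\cup\mathcal E\}$,
$$Z_V(S)=\mathbb E\,|V_{S\cup\mathcal E}|=z^{-|S|}\sum_{A\supseteq S}\Pr\{\mathcal E=A\}\,|V_A|.$$
Define the probability distribution $\sigma(A)=\Pr\{\mathcal E=A\}\,|V_A|/Z_V$. Then
$$Z_V(S)=z^{-|S|}\,Z_V\,\sigma\{A:A\supseteq S\}. \tag{A.1}$$

We have $V_A\cap V_{A'}=V_{A\cap A'}$ and $V_A+V_{A'}\subseteq V_{A\cup A'}$. It follows that $|V_A||V_{A'}|\le|V_{A\cap A'}||V_{A\cup A'}|$, and hence
$$\sigma(A)\,\sigma(A')\le\sigma(A\cap A')\,\sigma(A\cup A').$$
The FKG inequality [17] states that increasing events are non-negatively correlated under any distribution satisfying this condition. Thus
$$\sigma\{A\supseteq S\}\,\sigma\{A\supseteq D\}\le\sigma\{A\supseteq S\cup D\}.$$
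For disjoint $S$ and $D$, substitution into (A.1) proves the lemma. ∎

# Appendix B: Proof of Lemma 4

The use of Gaussian isoperimetry for decoding thresholds is due to Tillich and Zémor [18]. Here we also have to account for the randomness of the assignment.

When the all-zero word is sent, the output at position $i$ is $\sqrt{2\nu_{a_i}}+N_i$, with $N_i$ standard normal. Put
$$\zeta_i=-2\nu_{a_i}-\sqrt{2\nu_{a_i}}\,N_i.$$
Under the random mapper, the $\zeta_i$ are independent and identically distributed. At the SNR vector $\nu$, a word $x$ is a competitor exactly when $\sum_{i\in\operatorname{supp}x}\zeta_i\ge0$. At $\tau^2\nu$, with the same assignment and noise, a competitor of weight $h$ satisfies
$$\sum_{i\in\operatorname{supp}x}\zeta_i\ge2(\tau-1)\nu_{\min}h,\qquad \nu_{\min}=\min_j\nu_j. \tag{B.1}$$

We first show that $\zeta_i$ is a Lipschitz function of a standard normal variable. Its distribution function is $F=\sum_j\alpha_jF_j$, where $F_j$ is normal with standard deviation $\sigma_j=\sqrt{2\nu_j}$. Let $T=F^{-1}\circ\Phi$ and $I=\Phi'\circ\Phi^{-1}$. At a point where $T$ takes the value $y$, its derivative is $I(F(y))/F'(y)$.

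Suppose that $y$ is below all the means. Then every $F_j(y)$ is at most $\frac12$, and $I$ is increasing on $[0,\frac12]$. Therefore
$$I(F(y))\le\max_jI(F_j(y))=\max_j\sigma_jF_j'(y)\le F'(y)\max_j\frac{\sigma_j}{\alpha_j}.$$
By symmetry, the same bound holds above all the means. On the compact interval between the extreme means, $F'$ is bounded away from zero and $I$ is bounded. So $T$ has a finite Lipschitz constant $K$, which depends only on $\nu$ and $(\alpha_j)$.

For a weight $h$ present in the code, define
$$\Xi_h=\max_{x\in\mathcal C,\ |x|=h}\ \sum_{i\in\operatorname{supp}x}\zeta_i.$$
It has the distribution of a $K\sqrt h$-Lipschitz function of a standard normal vector. Let $p_n$ be the error probability at $\nu$ under the random mapper. Ties have probability zero, so $\Pr\{\Xi_h\ge0\}\le p_n$.

Once $p_n\le\frac12$, the Gaussian isoperimetric inequality [19] gives
$$\Pr\{\Xi_h\ge u\}\le e^{-u^2/(2K^2h)}\qquad\text{for }u>0.$$
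Put $\kappa=(\tau-1)^2\nu_{\min}^2/K^2$. By (B.1), at the SNR vector $\tau^2\nu$ we have $\overline P(h)\le\min\{p_n,e^{-2\kappa h}\}$. Hence
$$B_\kappa(\mathcal C_n)\le\sum_{h\ge1}\min\{p_ne^{\kappa h},\,e^{-\kappa h}\}.$$
Since $p_n\to0$, the right-hand side tends to zero by dominated convergence. ∎
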